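# A CONVERGENT REGULARIZATION METHOD FOR SOLVABLE LOCALLY LIPSCHITZ $P_0$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Facchinei and Kanzow proved that inexact Tikhonov regularization of a continuously differentiable $P_0$ complementarity problem with a nonempty bounded solution set yields a bounded sequence whose accumulation points are solutions. They asked whether a bounded regularization path must converge. We give a negative answer, even for $C^\infty$ data, and determine all limit sets that occur for bounded solution sets. We then describe a safeguarded regularization method whose entire sequence converges to a solution for every solvable problem with a locally Lipschitz $P_0$-function, whether or not the solution set is bounded. The safeguard is an exhaustive search. For $C^s$ data in dimension $n\ge2$, the residual after $t$ function evaluations and subproblem solutions is $O(t^{-s/(n-1)})$. Among deterministic methods that use inexact information of these two kinds and always converge, this order is optimal. For data that are only continuous, no such method always converges to a solution.

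**Key Words:** Nonlinear complementarity problem, regularization method, $P_0$-function, convergence of iterates, limit set, oracle complexity.

## 1 Introduction

Given a continuous function $F:\mathbb R^n\to\mathbb R^n$, the *nonlinear complementarity problem* NCP($F$) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$

We write $\mathcal S$ for its solution set. *Tikhonov regularization* replaces $F$ by $F_\varepsilon(x):=F(x)+\varepsilon x$ and lets $\varepsilon\downarrow0$. If $F$ is monotone, the solution $x(\varepsilon)$ of NCP($F_\varepsilon$) converges to a point of $\mathcal S$ when $\mathcal S\neq\emptyset$, and its norm tends to infinity otherwise.

Much less is known for $P_0$-functions. The main theorem of Facchinei and Kanzow [3, Theorem 5.4] assumes that $F$ is a continuously differentiable $P_0$-function and that $\mathcal S$ is nonempty and *bounded*. It concludes that inexact regularized solutions stay bounded and that their *accumulation points* belong to $\mathcal S$. Without the boundedness assumption the path may escape to infinity [3, Example 4.6]. The last section of [3] asks whether a bounded path converges, and how its limit points can be described.

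Later work has extended this theorem in several directions. Ravindran and Gowda [10] treated continuous functions and box constraints. Sun [12] and Yamashita, Imai and Fukushima [15] obtained the same type of conclusion for a Newton method and for a proximal point method. Sznajder and Gowda [13] showed that accumulation points of the path are weakly Pareto minimal in $\mathcal S$ and that a bounded path converges if $F$ is polynomial; see [4, Section 12.2] for subanalytic data. For the subclass of $P_*$-functions, Zhao and Li [16] constructed a trajectory that is bounded whenever a solution exists. The results known to us that give convergence of the whole sequence, or allow an unbounded solution set, all need additional structure of this kind.

We prove the following three results, the last two for $n\ge2$.

(A) For continuous $P_0$-functions with nonempty bounded solution set, the limit sets of the path $x(\varepsilon)$ are exactly the nonempty compact connected subsets of $\mathbb R^n_+$ that satisfy a weak Pareto condition. Each of them occurs for a $C^\infty$ function (Theorem 3.1). Thus the method of [3] must be modified if it is to converge.

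(B) There is an inexact regularization method with a safeguard whose entire sequence converges to a solution whenever $F$ is a locally Lipschitz $P_0$-function and $\mathcal S\ne\emptyset$. If $\mathcal S=\emptyset$, the norms of its iterates tend to infinity (Theorem 4.3).

(C) Count each inexact evaluation and each inexact solution of a regularized problem as one call. For solvable problems with $C^s$ data, the method has residual $O(t^{-s/(n-1)})$ after $t$ calls, with a constant depending on the problem. No deterministic method with convergent iterates attains a smaller order, even when $\mathcal S$ is a line segment. For continuous data, no deterministic method in this model always converges to a solution (Theorem 5.2 and Corollary 5.3).

Result (B) removes the boundedness and differentiability assumptions from [3, Theorem 5.4] and strengthens its conclusion to convergence. The price is the safeguard, a search of $(n-1)$-dimensional cubes whose worst-case cost is exponential in $n$. By (C), this price cannot be avoided. For monotone or uniquely solvable problems with a Hölder error bound, the safeguard is used only finitely often (Proposition 4.4).

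Several ingredients come from earlier work. The localization lemmas in Section 2 are versions of stability results of Facchinei [2] and of Gowda and Sznajder [5]. The regularization is centered at the previous iterate, as in [15]. Searching a tree of dyadic cells is standard in global optimization, see, e.g., [8], and selecting its leftmost infinite branch is the classical argument behind König's lemma. The lower bound hides bump functions from the method, in the tradition of [9, 11]. Here the bumps are used to prevent convergence on problems for which small residuals are easy to obtain. Pathological regularization paths in convex optimization were constructed by Bolte and Pauwels [1]; there the Tikhonov path may have infinite length, but it converges.

Section 2 collects the tools. Sections 3, 4 and 5 establish (A), (B) and (C), and Section 6 discusses what remains open.

## 2 Preliminaries

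Throughout, $\|\cdot\|$ is the maximum norm and $\|\cdot\|_2$ is the Euclidean norm. Inequalities and minima of vectors are componentwise. We put $\psi(t):=e^{-1/t}$ for $t>0$ and $\psi(t):=0$ for $t\le0$. This function is nondecreasing and $C^\infty$, and each of its derivatives is bounded.

**Definition 2.1** *A function $F:\mathbb R^n\to\mathbb R^n$ is a* $P_0$-function *if any two distinct points $x,y$ admit an index $i$ with*

$$x_i\ne y_i\quad\text{and}\quad(x_i-y_i)(F_i(x)-F_i(y))\ge0.$$

*It is a* $P$-function *if $i$ can always be chosen so that the product is positive.*

If $F$ is a $P_0$-function, then so is $F+q$ for every $q\in\mathbb R^n$, and $F_\varepsilon+q$ is a $P$-function for $\varepsilon>0$.

We measure accuracy by the natural residual

$$r_G(x):=\|\min\{x,G(x)\}\|,\qquad r:=r_F.$$

It vanishes exactly at the solutions of NCP($G$) and satisfies

$$|r_G(x)-r_H(x)|\le\|G(x)-H(x)\|.\tag{1}$$

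Up to constant factors, $r_G^2$ is equivalent to the Fischer–Burmeister merit function used in [3]; see [14].

The next theorem is proved in [3] for continuously differentiable functions and in [10] for continuous ones.

**Theorem 2.2** *Let $F$ be a continuous $P_0$-function.*

*(a) For each $\varepsilon>0$, NCP($F_\varepsilon$) has exactly one solution $x(\varepsilon)$, which depends continuously on $\varepsilon$.*

*(b) If $\mathcal S$ is nonempty and bounded, then $x(\varepsilon)$ stays bounded as $\varepsilon\downarrow0$, and its accumulation points lie in $\mathcal S$.*

We also need to locate approximate solutions. The following two lemmas are essentially known [2, 5], and we include short proofs of the forms used below.

**Lemma 2.3** *Let $G$ be a continuous $P$-function, let $C$ be compact with an interior point $a$, and suppose that $r_G(a)<\mu:=\min_{\partial C}r_G$. Then every $x\in\mathbb R^n$ with $r_G(x)<\mu$ belongs to $C$.*

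**Proof.** Let $M(x):=\min\{x,G(x)\}$. If $M(x)=M(y)=v$, then $(x-v,G(x)-v)$ and $(y-v,G(y)-v)$ are nonnegative complementary pairs. Hence $(x_i-y_i)(G_i(x)-G_i(y))\le0$ for all $i$, and so $x=y$. Thus $M$ is injective, and $M(\operatorname{int}C)$ is open by invariance of domain.

The ball $V:=\{v:\|v\|<\mu\}$ does not meet $M(\partial C)$. Therefore $V\cap M(C)=V\cap M(\operatorname{int}C)$ is both open and closed in $V$. It contains $M(a)$, so it equals $V$. The assertion now follows from injectivity. □

**Lemma 2.4** *Let $F$ be a continuous $P_0$-function. Let $C$ be a compact set with a solution of NCP($F$) in its interior and none on its boundary. Then there is a $c>0$ such that*

$$0\le\varepsilon\le c,\quad\|q\|\le c,\quad r_{F_\varepsilon+q}(x)\le c\qquad\Longrightarrow\qquad x\in C.$$

**Proof.** Let $a\in\mathcal S\cap\operatorname{int}C$ and $\mu_0:=\min_{\partial C}r>0$. Choose $c>0$ with $c(1+\max_{y\in C}\|y\|)\le\mu_0/4$. By (1), the residual of $F_\varepsilon+q$ is at most $\mu_0/4$ at $a$ and at least $3\mu_0/4$ on $\partial C$. If $\varepsilon>0$, Lemma 2.3 applies. If $\varepsilon=0$, apply it with an $\varepsilon'\in(0,c]$ so small that $r_{F_{\varepsilon'}+q}(x)<\mu_0/2$. □

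## 3 Limit Sets of the Solution Path

By the *limit set* of the path we mean the set of accumulation points of $x(\varepsilon)$ as $\varepsilon\downarrow0$. The following theorem answers the question in [3, Section 6]. Its necessity part is the weak Pareto property of [13], in a form that also gives information on the boundary of the orthant. The new part is the converse.

**Theorem 3.1** *For a set $\Omega\subset\mathbb R^n_+$, the following statements are equivalent.*

*(a) $\Omega$ is the limit set of the path of a continuous $P_0$-function whose solution set is nonempty and bounded.*

*(b) $\Omega$ is the limit set of the path of a $C^\infty$ $P_0$-function whose solution set is nonempty and bounded.*

*(c) $\Omega$ is nonempty, compact and connected, and there are no $x,y\in\Omega$ and $\lambda\in(0,1)$ with $x\ne0$ and $y\le\lambda x$.*

**Proof.** Clearly (b) implies (a). Assume (a). By Theorem 2.2, $\Omega$ is a decreasing intersection of nonempty compact connected sets. So it is nonempty, compact and connected, and $\Omega\subset\mathcal S$.

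Suppose that $x,y,\lambda$ violate (c), and let $x(\varepsilon_k)\to x$ with $\varepsilon_k\downarrow0$. We have $y_i<x_i$ where $x_i>0$, and $y_i=0$ elsewhere. Hence $x(\varepsilon_k)\ge y$ and $x(\varepsilon_k)\ne y$ for large $k$. The $P_0$-property gives an index $i$ with

$$x_i(\varepsilon_k)>y_i\ge0\quad\text{and}\quad F_i(x(\varepsilon_k))\ge F_i(y)\ge0.$$

But complementarity yields $F_i(x(\varepsilon_k))=-\varepsilon_kx_i(\varepsilon_k)<0$. This contradiction proves (c).

It remains to derive (b) from (c). If $0\in\Omega$, then (c) forces $\Omega=\{0\}$, and we take $F(x)=x$. So let $0\notin\Omega$.

*Step 1: A decreasing function that vanishes above $\Omega$.* The set $A:=\Omega+\mathbb R^n_+$ is closed. Its complement $B$ contains $0$, and with any point it contains all smaller points. Take a dense sequence $\{v^j\}$ in $B$ and put

$$\sigma(x):=\sum_{j\ge1}2^{-j}\prod_{i=1}^n\psi(v^j_i-x_i).$$

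Then $\sigma$ is $C^\infty$, takes values in $[0,1]$, and is nonincreasing in each variable. A point $x$ lies in $B$ if and only if $x<v^j$ for some $j$. Hence $\sigma=0$ on $A$, whereas on $B$ the function $\sigma$ is positive and all its first partial derivatives are negative.

*Step 2: A curve that accumulates on $\Omega$.* The open set $N_j:=\{x>0:\operatorname{dist}(x,\Omega)<1/j\}$ is connected. Indeed, it is the union over $y\in\Omega$ of the nonempty convex sets $\{x>0:\|x-y\|<1/j\}$, the sets belonging to nearby points $y$ intersect, and $\Omega$ is connected.

Choose $b^j\in N_j$. Join $b^j$ to $b^{j+1}$ by a polygon in $N_j$ that passes within $2/j$ of every point of $\Omega$. Traverse this polygon as $t$ decreases from $1/j$ to $1/(j+1)$, with all derivatives vanishing at its vertices. This gives a bounded $C^\infty$ curve $c(t)>0$, $0<t\le1$, whose limit set for $t\downarrow0$ is $\Omega$.

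The function $\lambda\mapsto\sigma(\lambda c(t))$ starts at $\sigma(0)>0$, vanishes for large $\lambda$, and has a negative derivative as long as it is positive. For $0<t<\sigma(0)$ there is thus a unique $\lambda(t)>0$ with $\sigma(\lambda(t)c(t))=t$. By the implicit function theorem, $\lambda(\cdot)$ is $C^\infty$.

We claim that $\lambda(t)\to1$ as $t\downarrow0$. It suffices to consider sequences $t_k\downarrow0$ with $c(t_k)\to x\in\Omega$. If $0<\lambda<1$, then $\lambda x\in B$ by (c). So, for large $k$, we have $\sigma(\lambda c(t_k))>t_k$ and hence $\lambda(t_k)>\lambda$. If $\lambda>1$, then $\lambda c(t_k)\ge x$ for large $k$, so that $\sigma(\lambda c(t_k))=0$ and $\lambda(t_k)<\lambda$. This proves the claim.

Put $t_0:=\sigma(0)/2$ and $\gamma(t):=\lambda(t)c(t)$ on $(0,t_0]$. Extend $\gamma$ to a bounded $C^\infty$ curve on $(0,\infty)$ with positive components. Its limit set at $0$ is $\Omega$, and

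$$\sigma(\gamma(t))=t\qquad(0<t\le t_0).\tag{2}$$

*Step 3: The regularization parameter along the curve.* For $t>0$ let

$$W(t):=\exp\int_1^t\Big(1+\sum_{i=1}^n\big(\gamma_i'(\tau)/\gamma_i(\tau)\big)^2\Big)\,d\tau.$$

The functions $W$ and $W\gamma_i$ are increasing, since their logarithmic derivatives are positive. Define

$$e(t):=\sum_{j\ge1}\alpha_jW(t)\psi(t-1/j),\qquad U(t):=e(t)\gamma(t)\qquad(t>0),$$

and set $e(t):=0$, $U(t):=0$ for $t\le0$. The $j$th term of $e$ and its product with $\gamma$ vanish for $t\le1/j$, so they are $C^\infty$ on $\mathbb R$. Choose $\alpha_j>0$ so small that their derivatives of orders $0,\dots,j$ are bounded by $2^{-j}$ on $[-j,j]$. Then $e$ and $U$ are $C^\infty$ on $\mathbb R$. Each $U_i$ is nondecreasing, and $e$ is strictly increasing on $[0,\infty)$.

*Step 4: The function $F$.* Take $R>\sup_t\|\gamma(t)\|$, let $h(t):=(t-R)\psi(t-R)$, and define the $C^\infty$ function $F$ by

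$$F_i(x):=h(x_i)-U_i(\sigma(x)).$$

To verify the $P_0$-property, let $x\ne y$, labelled so that $\sigma(x)\le\sigma(y)$. If $x_i>y_i$ for some $i$, then $F_i(x)\ge F_i(y)$, as required. Otherwise $x\le y$, which forces $\sigma(x)=\sigma(y)$. Then any index with $x_i\ne y_i$ will do, because $h$ is nondecreasing.

Since $F$ vanishes on $\Omega$, the solution set is nonempty. It is bounded, because $F_i(x)\ge h(x_i)-U_i(1)>0$ when $x_i$ is large. Finally, (2) gives

$$F(\gamma(t))+e(t)\gamma(t)=0\qquad(0<t\le t_0).$$

Hence $x(e(t))=\gamma(t)$. As $e$ is an increasing homeomorphism of $(0,t_0]$ onto $(0,e(t_0)]$, the path has limit set $\Omega$. □

**Example 3.2** Every nonempty compact connected subset of the simplex $\{x\ge0:\sum_ix_i=1\}$ satisfies (c). For $n\ge2$, the path of a $C^\infty$ problem with a bounded solution set can therefore accumulate on the whole simplex. In that case none of its components converges.

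## 4 A Convergent Inexact Regularization Method

From now on let $n\ge2$ and $d:=n-1$. (For $n=1$, $P_0$-functions are monotone.) In this section we fix an integer $s\ge1$, put

$$\delta_k:=2^{-sk},$$

and make the following assumption.

**(H$_s$)** *$F$ is a $P_0$-function of class $C^{s-1}$ whose derivatives of order $s-1$ are locally Lipschitz.*

Thus (H$_1$) says that $F$ is a locally Lipschitz $P_0$-function, and every $C^s$ $P_0$-function satisfies (H$_s$). The method does not need to know any Lipschitz constant.

The idea of the safeguard is that the $P_0$-property allows us to search in dimension $n-1$. If a solution lies on a dyadic hyperplane, a search inside such hyperplanes can converge to a solution. If none does, Lemma 2.4 forces the regularized solutions themselves to converge.

A *root* is a facet of one of the cubes $2^{-j}(l+[0,1]^n)$, where $j\ge0$ and $l\in\mathbb Z^n$. Fix an enumeration $Q_1,Q_2,\dots$ of all roots. Bisecting the edges of a root $k$ times produces its $2^{kd}$ closed *cells of depth $k$*. These cells form a tree, with the root at depth $0$. We order the $2^d$ children of each cell once and for all, and order the cells of a given depth lexicographically. Depths and tests always refer to a specified root.

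Fix a tensor grid of $s^d$ nodes in $[0,1]^d$ and transfer it affinely to each cell. Let $\Lambda$ be the norm, with respect to maximum norms, of interpolation at these nodes by polynomials of degree at most $s-1$ in each variable. A cell $E$ of depth $k$ is *tested* as follows.

(T.1) Evaluate $F$ at the nodes of $E$ with error at most $\delta_k/(8\Lambda)$, and let $P$ interpolate the computed values.

(T.2) Choose a *test point* $\xi\in E$ with $r_P(\xi)\le\min_Er_P+\delta_k/8$.

(T.3) Compute $v$ with $\|v-F(\xi)\|\le\delta_k/8$. The cell *passes* if $\|\min\{\xi,v\}\|\le\delta_k$.

Step (T.2) involves only the known polynomial $P$ and can be carried out on a finite grid. A test therefore takes $s^d+1$ evaluations of $F$. Outcomes and test points are stored, so that no cell of a root is tested twice. A cell is *live* if it and all its ancestors pass.

**Lemma 4.1** *Assume (H$_s$).*

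*(a) If a cell of depth $k$ passes, its test point satisfies $r(\xi)\le2\delta_k$.*

*(b) If some root contains a solution, then there is a root that has live cells of every depth, whatever admissible errors occur in the tests.*

**Proof.** Part (a) follows from (1). For (b), let $x^*\in\mathcal S$ lie in a root, and let $T$ be the Taylor polynomial of $F$ of degree $s-1$ at $x^*$. There is an $L$ such that

$$\|F(x)-T(x)\|\le L\|x-x^*\|^s\qquad\text{if }\|x-x^*\|\le1.$$

Every cell of a root is itself a root. Hence $x^*$ lies in a root $Q$ whose side $h$ satisfies $(1+\Lambda)Lh^s\le1/8$.

Let $E$ be a cell of $Q$ of depth $k$ that contains $x^*$. Since the interpolation reproduces $T$ on $E$,

$$\max_E\|P-F\|\le(1+\Lambda)L(2^{-k}h)^s+\delta_k/8\le\delta_k/4.$$

Using (1) and (T.2), we obtain in turn

$$r_P(x^*)\le\tfrac28\delta_k,\qquad r_P(\xi)\le\tfrac38\delta_k,\qquad r(\xi)\le\tfrac58\delta_k,\qquad\|\min\{\xi,v\}\|\le\tfrac68\delta_k.$$

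So every cell of $Q$ that contains $x^*$ passes, and all these cells are live. □

**Algorithm 4.2** *(Safeguarded Inexact Regularization Method)*

*(S.0) Choose $x^0\in\mathbb R^n$, and set $k:=1$, $p:=1$.*

*(S.1) Put*

$$\varepsilon_k:=\frac{\delta_k}{1+\|x^{k-1}\|},\qquad G_k(x):=F(x)+\varepsilon_k(x-x^{k-1}),$$

*and compute $z^k$ with $r_{G_k}(z^k)\le\delta_k^2$.*

*(S.2) If $\|z^k-x^{k-1}\|\le k^{-2}$, set $x^k:=z^k$ and go to (S.4).*

*(S.3) Look for the first live cell of depth $k$ of $Q_p$ by depth-first search, testing cells as needed. If there is one, let $x^k$ be its test point. Otherwise set $x^k:=z^k$ and $p\leftarrow p+1$.*

*(S.4) Set $k\leftarrow k+1$ and go to (S.1).*

The subproblem in (S.1) is the Tikhonov regularization of the $P_0$-function $F-\varepsilon_kx^{k-1}$, so it has a unique solution by Theorem 2.2. For continuously differentiable $F$, a suitable $z^k$ is found in finitely many steps by minimizing the merit function, as explained in [3, Section 5].

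We can now state our main result.

**Theorem 4.3** *Assume (H$_s$), and let $\{x^k\}$ be generated by Algorithm 4.2.*

*(a) If $\mathcal S\ne\emptyset$, then the entire sequence $\{x^k\}$ converges to a solution of NCP($F$), and $r(x^k)=O(2^{-sk})$.*

*(b) If $\mathcal S=\emptyset$, then $\|x^k\|\to\infty$.*

*(c) The first $k$ iterations require $k$ inexact subproblem solutions and at most $4(s^d+1)2^{kd}$ further evaluations of $F$.*

**Proof.** By (1) and the choice of $\varepsilon_k$,

$$r(z^k)\le\delta_k^2+\varepsilon_k\big(\|z^k\|+\|x^{k-1}\|\big)\le\delta_k(2+\|z^k\|).\tag{3}$$

Together with Lemma 4.1 (a), this gives

$$r(x^k)\le\delta_k(2+\|x^k\|)\qquad(k\ge1).\tag{4}$$

Every accumulation point is therefore a solution, which proves (b). Iteration $j$ tests at most $\sum_{i=0}^j2^{id}\le2\cdot2^{jd}$ cells, and summation over $j\le k$ proves (c).

Now let $\mathcal S\neq\emptyset$. By (4), it suffices to show that $\{x^k\}$ converges. There are three cases.

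*Case 1: Step (S.3) is executed finitely often.* Then $\|x^k-x^{k-1}\|\le k^{-2}$ for all large $k$, and the sequence converges.

*Case 2: Step (S.3) is executed infinitely often, and $p$ is eventually constant.* Let $K$ be the infinite set of iterations in which (S.3) searches the final root. For $k\in K$, the point $x^k$ lies in the first live cell $E_k$ of depth $k$.

If $k<k'$ belong to $K$, the ancestor of $E_{k'}$ at depth $k$ is live, so it does not precede $E_k$. Consequently, for each fixed $j$, the ancestor of $E_k$ at depth $j$ is nondecreasing in the lexicographic order as $k\ge j$ runs through $K$. There are finitely many cells of depth $j$, so this ancestor is eventually constant. Its diameter is at most $2^{-j}$. Hence $\{x^k\}_{k\in K}$ is a Cauchy sequence.

For any large $k$, let $\kappa(k)$ be the largest element of $K$ not exceeding $k$. Iterations $\kappa(k)+1,\dots,k$ were all accepted in (S.2), so

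$$\|x^k-x^{\kappa(k)}\|\le\sum_{j>\kappa(k)}j^{-2}\longrightarrow0.$$

Thus the whole sequence converges.

*Case 3: $p\to\infty$.* Then every root has been found to have no live cell at some depth. By Lemma 4.1 (b), no root contains a solution.

Fix $x^*\in\mathcal S$ and $j\ge0$, and let $C$ be a dyadic cube of side $2^{-j}$ containing $x^*$. Its boundary is a union of roots. So $\partial C$ contains no solution, and $x^*\in\operatorname{int}C$. Let $c$ be the constant of Lemma 2.4 for $C$, and let $k$ be so large that $2\delta_k\le c$.

If $x^k=z^k$, apply that lemma with $\varepsilon=\varepsilon_k\le\delta_k$ and $q=-\varepsilon_kx^{k-1}$, noting that $\|q\|\le\delta_k$. If $x^k$ is a test point, apply it with $\varepsilon=0$ and $q=0$, using Lemma 4.1 (a). In both situations $x^k\in C$, and so $\|x^k-x^*\|\le2^{-j}$. Since $j$ was arbitrary, $x^k\to x^*$. □

In particular, with $s=1$ the theorem applies to every problem covered by [3, Theorem 5.4] with $n\ge2$. It also applies to [3, Example 4.6], where the Tikhonov path is unbounded, and to Example 3.2, where the path oscillates.

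On two familiar classes of problems, the method eventually does nothing but solve one subproblem per iteration.

**Proposition 4.4** *Assume (H$_s$) and $\mathcal S\ne\emptyset$, and let $\bar x:=\lim x^k$. Suppose that $\operatorname{dist}(x,\mathcal S)\le c\,r(x)^\theta$ near $\bar x$, for some $c>0$ and $\theta\in(0,1]$. If $\mathcal S=\{\bar x\}$ or $F$ is monotone, then (S.3) is executed only finitely often.*

**Proof.** By (4), $\operatorname{dist}(x^{k-1},\mathcal S)=O(\delta_k^\theta)$. We show that $\|z^k-x^{k-1}\|=O(\delta_k^\theta)$, which is eventually less than $k^{-2}$.

If $\mathcal S=\{\bar x\}$, then Lemma 2.4, applied to small cubes around $\bar x$, gives $z^k\to\bar x$. By (3) and the error bound, $\|z^k-\bar x\|=O(\delta_k^\theta)$, and the claim follows.

Let $F$ be monotone, and let $\hat z^k$ be the exact solution of NCP($G_k$). For $y\in\mathcal S$, complementarity gives $(\hat z^k-y)^T(G_k(\hat z^k)-F(y))\le0$. By monotonicity, $(\hat z^k-y)^T(\hat z^k-x^{k-1})\le0$, and hence $\|\hat z^k-x^{k-1}\|_2\le\|y-x^{k-1}\|_2$. Therefore $\|\hat z^k-x^{k-1}\|=O(\delta_k^\theta)$.

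For arbitrary $z$, put $v:=\min\{z,G_k(z)\}$, $\Delta z:=z-\hat z^k$ and $\Delta G:=G_k(z)-G_k(\hat z^k)$. Complementarity gives $(\Delta z-v)^T(\Delta G-v)\le0$, so

$$\varepsilon_k\|\Delta z\|_2^2\le\Delta z^T\Delta G\le v^T(\Delta G+\Delta z).$$

Since $\{\hat z^k\}$ is bounded and $F$ is locally Lipschitz, there is an $L'$ independent of $k$ with

$$\varepsilon_k\|z-\hat z^k\|\le L'r_{G_k}(z)\qquad\text{if }\|z-\hat z^k\|\le1.\tag{5}$$

Moreover, $\varepsilon_k/\delta_k$ is bounded away from zero, so $\delta_k^2<\varepsilon_k/L'$ for large $k$. Lemma 2.3, applied to the cube $\|z-\hat z^k\|\le1$, shows that $z^k$ lies in this cube. Now (5) gives $\|z^k-\hat z^k\|=O(\delta_k)$, and the claim follows. □

The error bound in Proposition 4.4 holds, for example, whenever $F$ is analytic [7].

## 5 The Cost of Convergence

When $\mathcal S$ is nonempty and bounded, the method of [3] with geometrically decreasing parameters reduces the residual geometrically, using one subproblem per iteration. The bound in Theorem 4.3 (c) is far larger. We now show that such a loss is forced by the demand that the iterates converge.

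**Definition 5.1** *A* method *is a deterministic rule that makes an infinite sequence of calls and names a point $x^{(t)}$ after the $t$-th call. Calls and named points depend on $F$ only through the answers already received. There are two kinds of calls.*

*(O1) The method specifies a point $x$, a finite order $\nu\ge0$ not exceeding the smoothness of the problem class, and a tolerance $\eta>0$. It receives the partial derivatives of $F$ at $x$ of orders $0,\dots,\nu$, each with error at most $\eta$.*

*(O2) The method specifies a diagonal matrix $D$ with positive diagonal, a vector $q$, and a tolerance $\eta>0$. It receives a point $z$ with $r_G(z)\le\eta$, where $G(x)=F(x)+Dx+q$.*

*Answers that meet these requirements are called* admissible.

The tolerances may be arbitrarily small at no extra cost. The model covers inexact Tikhonov and proximal methods with adaptive centers and weights, inexact Newton methods, and Algorithm 4.2.

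**Theorem 5.2** *Let $n\ge2$, and let any method be given.*

*(a) Let $s\in\{1,2,\dots\}\cup\{\infty\}$, and let $\rho_t>0$ satisfy*

$$\liminf_{t\to\infty}t^{j/(n-1)}\rho_t=0\qquad\text{for every integer }j\text{ with }1\le j\le s.$$

*Then there are a $C^s$ $P_0$-function whose solution set is a line segment, and admissible answers, such that $\{x^{(t)}\}$ does not converge or $r(x^{(t)})/\rho_t$ is unbounded.*

*(b) There are a continuous $P_0$-function with a nonempty bounded solution set, and admissible answers, such that $\{x^{(t)}\}$ does not converge to a solution.*

**Proof.** Write $x=(u,y)\in\mathbb R\times\mathbb R^d$. We construct $F$ in stages, which drive $u$ alternately below $1/2$ and above $1$.

*Step 1: A family of problems.* Fix a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-2,2]^d$ and vanishes outside $[-3,3]^d$. Fix also a nondecreasing $C^\infty$ function $\vartheta:\mathbb R\to[-1,1]$ that vanishes exactly on $[-1,1]$ and satisfies $|\vartheta(\tau)|=1$ for $|\tau|\ge2$.

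We shall choose cubes $Z_m=c^m+w_m[-1,1]^d$ and positive numbers $a_m,\beta_m$ for $m\ge0$. Denote the concentric dilates of $Z_m$ by $2Z_m$ and $3Z_m$. With $a_{-1}:=1$, our choices will satisfy

$$Z_0=[1,3]^d,\quad3Z_{m+1}\subset Z_m,\quad a_m\le\min\{\beta_m,a_{m-1}/2\},\quad\beta_m\le\min\{1/2,2^{-m}\}.\tag{6}$$

Define

$$g^m(y):=a_0+\sum_{l=1}^m(-1)^l(a_l+a_{l-1})\,\chi\Big(\frac{y-c^l}{w_l}\Big),\qquad H^m_i(y_i):=\sum_{l=0}^m\beta_l\,\vartheta\Big(\frac{y_i-c^l_i}{w_l}\Big),$$

$$F^m(u,y):=\big(\psi(u-1)+g^m(y),\ H^m_1(y_1),\dots,H^m_d(y_d)\big).$$

By (6), these functions converge uniformly as $m\to\infty$. Call the limits $g$, $H_i$ and $F$.

Each $F^m$ is a $P_0$-function, and so is $F$. Indeed, if two points differ in some $y_i$, we use the corresponding component, which is a nondecreasing function of $y_i$ alone. If they differ only in $u$, we use the first component.

On $2Z_m$ the sum defining $g^m$ telescopes, so

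$$g^m=(-1)^ma_m\quad\text{on }2Z_m.\tag{7}$$

Because the cubes are nested, no two terms of $H_i$ have opposite signs at the same point. In particular,

$$H_i(y_i)\le-\beta_m\ \text{ if }y_i\le c^m_i-2w_m,\qquad H_i(y_i)\ge\beta_m\ \text{ if }y_i\ge c^m_i+2w_m.\tag{8}$$

As $H_i^m(0)<0$, the last $d$ complementarity conditions for $F^m$ say exactly that $y\in Z_m$. By (7), the solution set of NCP($F^m$) is $\{u_m\}\times Z_m$. Here $u_m=0$ for even $m$, while for odd $m$ the number $u_m>1$ is determined by $\psi(u_m-1)=a_m$.

Similarly, let $y^*$ be the unique common point of the cubes. Then $g(y^*)=0$, and the solution set of NCP($F$) is the segment $[0,1]\times\{y^*\}$.

*Step 2: Answering the calls.* Put $\beta_0:=1/2$ and $t_{-1}:=0$. At the beginning of stage $m$, the cube $Z_m$ and the number $\beta_m$ are known, and $t_{m-1}$ calls have been answered. We choose $a_m$ and $t_m>t_{m-1}$ by the rule in Step 3 or Step 4.

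We then answer the calls $t_{m-1}+1,\dots,t_m$ *exactly for $F^m$*. This is possible for (O2): we solve first for the $y_i$ and then for $u$, and each of these is a scalar complementarity problem with a continuous increasing function that tends to $+\infty$.

Each call involves one point, namely $x$ in (O1) and $z$ in (O2). Mark the $y$-parts of these points for the first $t_m$ calls, and also the $y$-part of $x^{(t_m)}$. Let $N$ be the least positive integer with $N^d>t_m+1$, so that $N\le3t_m^{1/d}$. Divide $Z_m$ into $N^d$ equal cubes. One of them has no marked point in its interior. Let $Z_{m+1}$ be concentric with that cube, with

$$w_{m+1}:=\frac{w_m}{4N}\ge\frac{w_m}{12\,t_m^{1/d}}.\tag{9}$$

Then the closed cube $3Z_{m+1}$ lies in $Z_m$ and contains no marked point.

Let $\eta_m$ be the minimum of $1$ and all tolerances used so far. Let $\nu_m$ be the maximum of $m+1$ and all orders requested so far. Choose $\beta_{m+1}>0$ so small that the derivatives of orders $0,\dots,\nu_m$ of $\tau\mapsto\beta_{m+1}\vartheta(\tau/w_{m+1})$ are bounded by $2^{-m-1}\eta_m$. This completes stage $m$. The choice of the numbers $\beta_m$ also ensures that each $H_i$ is $C^\infty$.

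The answers given in stage $m$ are admissible for every later $F^{m'}$ and for $F$. To see this, note that all later terms of $g$ are supported in $3Z_{m+1}$, so they vanish near the marked points. The later terms of $H_i$ change values and requested derivatives by at most $\sum_{l>m}2^{-l}\eta_m\le\eta_m$. This settles (O1), and (O2) follows from (1).

*Step 3: Proof of (a).* Put $s_m:=\min\{s,m+1\}$. By the assumption on $\rho_t$, we can choose $t_m>t_{m-1}$ such that

$$a_m:=(m+1)\rho_{t_m}\le\min\Big\{\beta_m,\ \frac{a_{m-1}}2,\ 2^{-m}\Big(\frac{w_m}{12\,t_m^{1/d}}\Big)^{s_m}\Big\}.$$

This choice is made before any call of stage $m$ is answered.

By (9), $a_m\le2^{-m}w_{m+1}^{s_m}$. For $j\le s_m$, the derivatives of order $j$ of the term $l=m+1$ of $g$ are therefore bounded by $2C_ja_mw_{m+1}^{-j}\le2^{1-m}C_j$, where $C_j$ depends only on $\chi$ and $j$. Hence $F$ is of class $C^s$.

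Suppose that $r(x^{(t)})/\rho_t$ is bounded. Then $r(x^{(t_m)})<a_m$ for all large $m$. Fix such an $m$ and write $x^{(t_m)}=(u,y)$. Since $a_m\le\beta_m\le1/2$ and $c^m_i\ge1$, either alternative in (8) would give $|\min\{y_i,H_i(y_i)\}|\ge a_m$. Hence $y\in2Z_m$. As $y$ is marked, (7) shows that

$$F_1(u,y)=\psi(u-1)+(-1)^ma_m.$$

If $m$ is even, then $F_1(u,y)\ge a_m$, and the residual bound forces $u<a_m\le1/2$. If $m$ is odd, the residual bound forces $F_1(u,y)>-a_m$, that is, $u>1$. So $\{x^{(t)}\}$ does not converge.

*Step 4: Proof of (b).* This time put $a_m:=\min\{\beta_m,a_{m-1}/2\}$. Consider the infinite run in which all calls after the first $t_{m-1}$ are answered exactly for $F^m$. All answers in this run are admissible for $F^m$. If its named points do not converge to a solution of NCP($F^m$), then $F^m$ is the required function.

Otherwise their first components converge to $u_m$. We can then choose $t_m>t_{m-1}$ such that $x_1^{(t_m)}<1/2$ if $m$ is even, and $x_1^{(t_m)}>1$ if $m$ is odd. If this happens at every stage, the continuous limit $F$ has admissible answers for which $\{x^{(t)}\}$ does not converge. □

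Combining the last two theorems, we obtain the exact order.

**Corollary 5.3** *Let $n\ge2$, and let $s\ge1$ be an integer. There is a method which, for every solvable problem with a $C^s$ $P_0$-function and all admissible answers, produces a convergent sequence with*

$$r(x^{(t)})=O\big(t^{-s/(n-1)}\big).$$

*No method has this property with $t^{-s/(n-1)}$ replaced by a given positive sequence $\rho_t=o(t^{-s/(n-1)})$, even if only bounded solution sets are admitted. In both statements the constant may depend on $F$ and on the answers.*

**Proof.** Run Algorithm 4.2, and after each call name the last completed iterate. If $x^{(t)}=x^k$, then $t$ is at most the number of calls in the first $k+1$ iterations. By Theorem 4.3 (c), $t\le C2^{kd}$ with $C$ depending only on $n$ and $s$. Hence $2^{-sk}\le(C/t)^{s/d}$, and the first statement follows from Theorem 4.3 (a). The second follows from Theorem 5.2 (a). □

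The case $s=\infty$ of Theorem 5.2 (a) shows that a method with a geometric residual rate, such as the one mentioned at the start of this section, must have nonconvergent iterates on some $C^\infty$ problem whose solution set is a segment. Adaptive choices of the parameters, weights or centers cannot prevent this.

## 6 Final Remarks

For locally Lipschitz $P_0$-functions, a safeguarded regularization method recovers the alternative familiar from the monotone case: the iterates converge if a solution exists, and their norms tend to infinity if none does. The unmodified path does not have this property, and Theorem 3.1 describes exactly which limit sets it can have when the solution set is nonempty and bounded. Although continuity suffices for the subsequential convergence results of [10], Theorem 5.2 (b) shows that it cannot replace local Lipschitz continuity in Theorem 4.3.

The results have some limitations. The rates are asymptotic and treat a regularized subproblem as a single call. We do not claim that the safeguard is practical in high dimension; already the solvability of linear complementarity problems with $P_0$-matrices is NP-complete [6]. The limit of Algorithm 4.2 need not be a solution of least norm. Finally, the lower bound is proved for deterministic methods and uses the positivity of the tolerances. It would be interesting to determine the optimal exponent when exact evaluations or randomization are allowed.

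## References

[1] J. Bolte and E. Pauwels: *Curiosities and counterexamples in smooth convex optimization.* Mathematical Programming 195, 2022, pp. 553–603.

[2] F. Facchinei: *Structural and stability properties of $P_0$ nonlinear complementarity problems.* Mathematics of Operations Research 23, 1998, pp. 735–745.

[3] F. Facchinei and C. Kanzow: *Beyond monotonicity in regularization methods for nonlinear complementarity problems.* SIAM Journal on Control and Optimization 37, 1999, pp. 1150–1161. (Statement numbers refer to the preprint of May 30, 1997.)

[4] F. Facchinei and J.-S. Pang: *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, New York, 2003.

[5] M.S. Gowda and R. Sznajder: *Weak univalence and connectedness of inverse images of continuous functions.* Mathematics of Operations Research 24, 1999, pp. 255–261.

[6] M. Kojima, N. Megiddo, T. Noma and A. Yoshise: *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

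[7] Z.-Q. Luo and J.-S. Pang: *Error bounds for analytic systems and their applications.* Mathematical Programming 67, 1994, pp. 1–28.

[8] R. Munos: *Optimistic optimization of a deterministic function without the knowledge of its smoothness.* Advances in Neural Information Processing Systems 24, 2011.

[9] A.S. Nemirovsky and D.B. Yudin: *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[10] G. Ravindran and M.S. Gowda: *Regularization of $P_0$-functions in box variational inequality problems.* SIAM Journal on Optimization 11, 2000, pp. 748–760.

[11] K. Sikorski: *Optimal solution of nonlinear equations satisfying a Lipschitz condition.* Numerische Mathematik 43, 1984, pp. 225–240.

[12] D. Sun: *A regularization Newton method for solving nonlinear complementarity problems.* Applied Mathematics and Optimization 40, 1999, pp. 315–339.

[13] R. Sznajder and M.S. Gowda: *On the limiting behavior of the trajectory of regularized solutions of a $P_0$-complementarity problem.* In M. Fukushima and L. Qi (eds.): Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods. Kluwer, 1999, pp. 371–379.

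[14] P. Tseng: *Growth behavior of a class of merit functions for the nonlinear complementarity problem.* Journal of Optimization Theory and Applications 89, 1996, pp. 17–37.

[15] N. Yamashita, J. Imai and M. Fukushima: *The proximal point algorithm for the $P_0$ complementarity problem.* In M.C. Ferris, O.L. Mangasarian and J.-S. Pang (eds.): Complementarity: Applications, Algorithms and Extensions. Kluwer, 2001, pp. 361–379.

[16] Y.-B. Zhao and D. Li: *On a new homotopy continuation trajectory for nonlinear complementarity problems.* Mathematics of Operations Research 26, 2001, pp. 119–146.
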